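# EXACT ONE-STEP AND ASYMPTOTICALLY SHARP LONG-RUN RATES FOR THE INEXACT PROXIMAL POINT ALGORITHM UNDER A GROWTH CONDITION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the proximal point algorithm (PPA) for convex minimization in which each inner loop only reduces the residue of its subproblem by a fixed factor $\eta<1$. Zhu proved that the objective values converge linearly if the inverse subdifferential is upper Lipschitz at $0$. Let $\gamma$ be the proximal parameter divided by the Lipschitz modulus. Under the same growth condition, we determine the *exact* worst-case one-step factor for all $\gamma$ and $\eta$. It is attained by a function of one variable.

For small $\gamma$, the worst step cannot be repeated at every iteration. We prove convergence with the long-run factor $1-\lambda(\eta)\gamma/(1+4\gamma)$, where $\lambda$ is an explicit algebraic function. For $\gamma<1/\sqrt2$ we construct finite-dimensional problems with factor exactly $1-\lambda(\eta)\gamma$, so the coefficient $\lambda(\eta)$ is optimal as $\gamma\to0$. For the exact PPA it equals $\sqrt2$.

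**Keywords.** Convex programming, inexact proximal point algorithm, growth condition, worst-case rate of convergence.

## 1. Introduction.

We are concerned with the problem

$$(\mathcal P)\qquad \text{minimize } \varphi(x) \text{ over } x\in\mathbb R^n,$$

where $\varphi:\mathbb R^n\to\mathbb R\cup\{\infty\}$ is proper, lower semicontinuous and convex. The solution set $\bar X$ is assumed nonempty, but it may be unbounded. Write $\varphi^*$ for the optimal value and $d(x)$ for the Euclidean distance from $x$ to $\bar X$. For a parameter $c>0$, the proximal point algorithm (PPA) moves from $x$ to the minimizer in

$$\varphi_c(x)=\min_y\Big\{\varphi(y)+\frac1{2c}|y-x|^2\Big\}. \tag{1.1}$$

The classical linear rates of Rockafellar [12] and Luque [9] allow errors in (1.1) whose relative size tends to zero. Zhu [14] showed that a fixed relative accuracy is enough.

**Inexact Proximal Point Algorithm.** Fix $c>0$, $\eta\in[0,1)$ and $x^0\in\operatorname{dom}\varphi$. Call $y$ *admissible at* $x\in\operatorname{dom}\varphi$ if

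$$\varphi(y)+\frac1{2c}|y-x|^2-\varphi_c(x)\le\eta\,\big(\varphi(x)-\varphi_c(x)\big). \tag{1.2}$$

For $k=0,1,2,\dots$, let $x^{k+1}$ be any point admissible at $x^k$.

The analysis in [14] assumes the growth condition

$$d(x)\le\alpha|w|^r\quad\text{whenever } w\in\partial\varphi(x),\ |w|\le\delta, \tag{1.3}$$

with $\alpha>0$, $\delta>0$ and $r\ge1$. We also allow $\delta=\infty$. Put

$$\gamma=c/\alpha,\qquad \sigma=\sqrt\eta .$$

For $r=1$, the main result [14, Theorem 4 and Corollary 5] states that each step eventually multiplies the residue $\varphi(x^k)-\varphi^*$ by at most

$$1-\frac{(1-\eta)\gamma}{2(1+\gamma)}. \tag{1.4}$$

For $r>1$ it gives the limiting factor $(1+\eta)/2$.

Lee and Wright [7] and Peng, Zhang and Zhang [11] later analyzed the same criterion for successive quadratic approximation. The latter paper proves Q-linear convergence under quadratic growth. Applied to (1.2), with the quadratic growth constant in (2.5) below, their argument gives the factor $1-(1-\eta)\gamma/4$ for $\gamma\le2$ and $\eta+(1-\eta)/\gamma$ for $\gamma\ge2$. This improves (1.4) for large $\gamma$, but not in the ill-conditioned case of small $\gamma$.

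More is known when $\eta=0$. Condition (1.3) with $r=1$ implies the Polyak–Łojasiewicz inequality $\varphi(x)-\varphi^*\le\alpha|w|^2$. From that inequality, Chen, Chewi, Salim and Wibisono [3, Theorem 9] obtain the factor $(1+\gamma/2)^{-2}$. This is tight in the Polyak–Łojasiewicz class, and Cortild and Ketels [5] recently extended it to proximal gradient steps. The estimates of Liao, Ding and Zheng [8, Theorem 4.2], combined with (2.5), contract $d(x^k)^2$ by $\min\{(1+\gamma)^{-1},(1+\gamma^2)^{-1}\}$. Both factors are $1-\gamma+O(\gamma^2)$. We know of no better first-order term under (1.3). Accelerated schemes such as [2] change the base points of the subproblems and are outside our scope.

In this paper we find the best constants for the inexact PPA under (1.3) with $r=1$. *The one-step factor is determined exactly for all $\gamma$ and $\eta$, and the long-run factor is determined to first order in $\gamma$ for all $\eta$.* Writing each factor as $1-C\gamma+O(\gamma^2)$, the coefficients $C$ compare as follows. The function $\lambda$ is defined in (4.1).

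| | $C$ | $\eta=0$ | $\eta=0.1$ | $\eta=0.5$ |
|---|---|---|---|---|
| Bound (1.4) | $(1-\eta)/2$ | 0.50 | 0.45 | 0.25 |
| One step, optimal | $1-\sqrt\eta$ | 1.00 | 0.68 | 0.29 |
| Long run, optimal over all dimensions | $\lambda(\eta)$ | 1.41 | 0.93 | 0.36 |

Section 2 derives a lower bound on $\varphi$ from the growth condition. Section 3 uses it to reduce a single step to a problem in one variable. The long-run rate is proved in Section 4, and the matching examples are constructed in Section 5. Section 6 applies the results to the implementable PPA of Correa and Lemaréchal [4].

## 2. The Inexact PPA Under the Growth Condition.

This section collects the estimates on which both rates depend. From now on we normalize $\varphi^*=0$, and we write $t_+=\max\{t,0\}$.

For $x\in\operatorname{dom}\varphi$, let $p$ be the minimizer in (1.1), and set

$$w=(x-p)/c,\qquad G(x)=\varphi(x)-\varphi_c(x).$$

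We use the standard facts that $w\in\partial\varphi(p)$, that $\varphi_c$ is convex and nonnegative and vanishes on $\bar X$, and that its gradient $\nabla\varphi_c(x)=w$ is Lipschitz with constant $1/c$. Criterion (1.2) is equivalent to

$$\varphi(x)-\varphi(y)\ge(1-\eta)G(x)+\frac1{2c}|x-y|^2. \tag{2.1}$$

Strong convexity of the subproblem gives, for admissible $y$,

$$\frac c2|w|^2\le G(x),\qquad \frac1{2c}|y-p|^2\le\eta\, G(x). \tag{2.2}$$

By convexity of the subproblem, $\eta x+(1-\eta)p$ is always admissible.

**Lemma 1 (strengthening an affine minorant).** *Suppose (1.3) holds with $r=1$. Let $\ell$ be an affine function with $|\nabla\ell|=1$ and $\ell\le0$ on $\bar X$. Let $s\ge0$ satisfy $s\ell\le\varphi$. Then*

$$\varphi(z)\ge st+\frac{(t-\alpha s)_+^2}{2\alpha}\qquad\text{whenever } t\le\min\{\ell(z),\alpha\delta\}. \tag{2.3}$$

*Proof.* The case $t\le\alpha s$ is immediate. Assume therefore that $s'=t/\alpha$ satisfies $s<s'\le\delta$. Fix $\bar x\in\bar X$ and $\varepsilon>0$, and define

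$$g(\tau)=\max_y\Big\{\tau\ell(y)-\varphi(y)-\frac\varepsilon2|y-\bar x|^2\Big\}.$$

Let $y_\tau$ be the maximizer. The function $g$ is finite and convex, $\ell(y_\tau)\in\partial g(\tau)$, and $g(s)\le0$.

The vector $v=\tau\nabla\ell-\varepsilon(y_\tau-\bar x)$ belongs to $\partial\varphi(y_\tau)$. Hence $\langle v,y_\tau-\bar x\rangle\ge0$, which gives $|v|^2\le\tau\langle v,\nabla\ell\rangle$. For $s\le\tau\le s'$ we obtain $|v|\le\tau\le\delta$, and so

$$\ell(y_\tau)\le d(y_\tau)\le\alpha\tau .$$

Integration yields $g(s')\le\alpha(s'^2-s^2)/2$. Take $y=z$ in the definition of $g(s')$ and let $\varepsilon\to0$. Then

$$\varphi(z)\ge s't-\frac\alpha2(s'^2-s^2)=\frac{t^2}{2\alpha}+\frac{\alpha s^2}2,$$

which is (2.3). $\square$

The case $s=0$ recovers the known implication from (1.3) to quadratic growth (see [6] and its references). Let $\bar x$ be the projection of $z\notin\bar X$ onto $\bar X$, and take $\ell(y)=\langle z-\bar x,y-\bar x\rangle/d(z)$. The lemma gives $\varphi(z)\ge d(z)^2/(2\alpha)$ if $d(z)\le\alpha\delta$. By convexity along $[\bar x,z]$, it follows that

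$$\varphi(z)\ge\min\Big\{\frac{d(z)^2}{2\alpha},\ \frac{\delta\, d(z)}2\Big\}\qquad\text{for all } z\notin\bar X. \tag{2.4}$$

On the level set $\mathcal L=\{x\in\operatorname{dom}\varphi\mid\varphi(x)\le\alpha\delta^2/2\}$ we thus have

$$d(x)\le\alpha\delta,\qquad d(x)^2\le2\alpha\varphi(x). \tag{2.5}$$

**Proposition 2 (entry into the level set).** *Suppose (1.3) holds with $r=1$. Every sequence generated by the inexact PPA enters $\mathcal L$ after finitely many steps and remains there.*

*Proof.* By (2.1), the objective values do not increase. We may assume $\delta<\infty$. Let $x\in\operatorname{dom}\varphi\setminus\mathcal L$ have projection $\bar x$ onto $\bar X$. Then $d(x)\le2\varphi(x)/\delta$ by (2.4). Put $m=\delta^2\min\{\alpha/2,c/4\}$ and $t=m/\varphi(x)\le1$. Testing (1.1) with $x+t(\bar x-x)$, as in [7, 11], gives

$$G(x)\ge t\varphi(x)-\frac{t^2d(x)^2}{2c}\ge m-\frac{2m^2}{c\delta^2}\ge\frac m2 .$$

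Each step from outside $\mathcal L$ therefore lowers $\varphi$ by at least $(1-\eta)m/2$. $\square$

## 3. Exact One-Step Rate for the Inexact PPA.

In this section we show that, for all $\gamma$ and $\eta$, the worst single step occurs on the reverse Huber function [10]

$$B(t)=\begin{cases}|t| & \text{if } |t|\le1,\\ (1+t^2)/2 & \text{if } |t|\ge1.\end{cases}$$

Bolte, Nguyen, Peypouquet and Suter [1] also bound descent methods through a one-dimensional proximal problem. The comparison below uses a different model and loses nothing in the constants.

Let $B_\gamma$ be the envelope (1.1) of $B$ with parameter $\gamma$. Since $B(t)\ge t$, we have $B_\gamma(t)\ge t-\gamma/2$. Equality holds for $\gamma\le t\le1+\gamma$, where the proximal point is $t-\gamma$. Define

$$\rho(\gamma,\eta)=\max\ \frac{B(z)}{B(t)}, \tag{3.1}$$

where the maximum is over the nonempty compact set given by

$$\gamma\le t\le1+\gamma,\qquad 0\le z\le t,\qquad B(z)+\frac{(t-z)^2}{2\gamma}\le\eta B(t)+(1-\eta)\Big(t-\frac\gamma2\Big). \tag{3.2}$$

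The last inequality says that $z$ is admissible at $t$ for the function $B$.

**Lemma 3 (estimates for $\rho$).** *For $\gamma>0$ and $\eta\in[0,1)$,*

$$\frac{1+(1+\sigma\gamma)^2}{1+(1+\gamma)^2}\le\rho(\gamma,\eta)\le\Big(\frac{2+\sigma\gamma}{2+\gamma}\Big)^2, \tag{3.3}$$

*and $\rho(\gamma,0)=1/(1+\gamma+\gamma^2/2)$. Hence $\rho=1-(1-\sigma)\gamma+O(\gamma^2)$ as $\gamma\to0$, and $\rho\to\eta$ as $\gamma\to\infty$.*

*Proof.* Let $t\ge1+\gamma$. On $[1,\infty)$ the subproblem objective for $B$ is a quadratic with minimizer $t/(1+\gamma)$. Therefore the largest admissible point at $t$ is

$$\chi t,\qquad\text{where }\ \chi=\frac{1+\sigma\gamma}{1+\gamma}<1. \tag{3.4}$$

Taking $t=1+\gamma$ proves the lower bound.

If $\eta=0$, then (3.2) forces $z=t-\gamma$. On $[\gamma,1+\gamma]$ we have $B(t)\ge(t-\gamma)B'(t)$, so $(t-\gamma)/B(t)$ is largest at $t=1+\gamma$. This gives the formula for $\rho(\gamma,0)$, and with it the upper bound for $\eta=0$.

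Now let $\sigma>0$, and put $a=1+\sigma\gamma/2$ and $b=1+\gamma/2$. The tangent to $B$ at $a$ gives $B(z)\ge az-(a^2-1)/2\ge az-a(a-1)$. The same argument applies at $b$. Thus

$$z\le\frac{B(z)}a+\frac{\sigma\gamma}2,\qquad t\le\frac{B(t)}b+\frac\gamma2 .$$

Inserting $(t-z)^2/(2\gamma)\ge(1-\sigma)(t-z)-\gamma(1-\sigma)^2/2$ in (3.2), we get

$$B(z)\le\eta B(t)+(1-\sigma)(\sigma t+z-\sigma\gamma)\le\eta B(t)+(1-\sigma)\Big(\frac{\sigma B(t)}b+\frac{B(z)}a\Big).$$

Since $a-1+\sigma=\sigma b$, this rearranges to $B(z)\le(a/b)^2B(t)$. $\square$

**Theorem 4 (exact relation between inner and outer rates).** *Suppose (1.3) holds with $r=1$. If $x\in\operatorname{dom}\varphi$ satisfies $d(x)\le\alpha\delta$ and $y$ is admissible at $x$, then*

$$\varphi(y)-\varphi^*\le\rho(\gamma,\eta)\,\big(\varphi(x)-\varphi^*\big). \tag{3.5}$$

*For all $\alpha,c>0$ and $\eta\in[0,1)$, equality holds for some $x\notin\bar X$ and admissible $y$ when $\varphi=B/\alpha$. This function satisfies (1.3) with $r=1$ and $\delta=\infty$.*

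*Proof.* The statement on equality follows from (3.1), since $|B'(t)|\ge|t|$ for $t\ne0$.

To prove (3.5), assume $x\notin\bar X$, so that $s=|w|>0$. Replacing $\varphi$ by $\varphi(\alpha s\,\cdot)/(\alpha s^2)$ and $\delta$ by $\delta/s$, we may suppose that $\alpha=1$, $c=\gamma$ and $|w|=1$. Let

$$\ell=\varphi(p)+\langle w,\cdot-p\rangle,\qquad t_0=\ell(x)=\varphi(p)+\gamma .$$

Then $\ell\le\varphi$, so $\ell\le0$ on $\bar X$ and $\gamma\le t_0\le d(x)\le\delta$. Also $\varphi_\gamma(x)=t_0-\gamma/2\le B_\gamma(t_0)$.

Define $t\ge z\ge0$ by $B(t)=\varphi(x)$ and $B(z)=\varphi(y)$. Criterion (1.2) implies

$$B(z)+\frac{|x-y|^2}{2\gamma}\le\eta B(t)+(1-\eta)B_\gamma(t_0). \tag{3.6}$$

Apply Lemma 1 with $s=1$, first at $x$ with the value $t_0$, and then at $y$ with the value $t_0-|x-y|\le\ell(y)$. This gives $t\ge t_0$ and $z\ge t_0-|x-y|$. With $h=t-z$ and $e=t-t_0\ge0$, we therefore have

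$$|x-y|\ge(h-e)_+. \tag{3.7}$$

We claim that some $z'\in[z,t]$ is admissible at $t$ for $B$. Let $m=B_\gamma'(t)$, so that $t-\gamma m$ is the proximal point of $t$. If $h\ge(1-\eta)\gamma m$, take $z'=\eta t+(1-\eta)(t-\gamma m)$.

Suppose instead that $h<(1-\eta)\gamma m$. For $0\le\tau\le e$, the derivative $B_\gamma'(t-\tau)$ is nonnegative and at least $m-\tau/\gamma$. Hence $(1-\eta)B_\gamma'(t-\tau)\ge(h-\tau)_+/\gamma$. Integrating and using (3.7), we obtain

$$(1-\eta)\big(B_\gamma(t)-B_\gamma(t_0)\big)\ge\frac{h^2-(h-e)_+^2}{2\gamma}\ge\frac{h^2-|x-y|^2}{2\gamma}.$$

Together with (3.6), this shows that $z'=z$ is admissible. The claim is proved.

Now $\varphi(y)/\varphi(x)\le B(z')/B(t)$ and $t\ge\gamma$. If $t\le1+\gamma$, this ratio is at most $\rho$ by definition. If $t>1+\gamma$, then (3.4) bounds it by $(1+\chi^2t^2)/(1+t^2)$. That expression decreases in $t$, and its value at $t=1+\gamma$ is the lower bound in (3.3). $\square$

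The factor $\rho$ is strictly smaller than (1.4) for all parameters, because (3.3) gives

$$1-\rho\ge\frac{(1-\sigma)\gamma\,(4+(1+\sigma)\gamma)}{(2+\gamma)^2}\ge\frac{(1-\eta)\gamma}{2+\gamma}.$$

For $\eta=0$ it is also strictly smaller than the factor $(1+\gamma/2)^{-2}$ obtained from [3, 5]. The next result shows that, for $\eta>0$, restricting attention to large $k$ allows no further improvement.

**Corollary 5 (Q-linear rate of the inexact PPA).** *Suppose (1.3) holds, and let $\{x^k\}$ be generated by the inexact PPA with $x^k\notin\bar X$ for all $k$. Put $Q_k=(\varphi(x^{k+1})-\varphi^*)/(\varphi(x^k)-\varphi^*)$.*

*(i) If $r=1$, then $Q_k\le\rho(\gamma,\eta)$ whenever $x^k\in\mathcal L$, and hence for all large $k$.*

*(ii) If $r>1$, then $\limsup Q_k\le\eta$.*

*(iii) For all $\alpha,c>0$ and $\eta\in(0,1)$, each of these two bounds equals $\limsup Q_k$ for some such sequence on a problem with $n=1$.*

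*Proof.* Part (i) follows from Proposition 2, (2.5) and Theorem 4.

If $r>1$, then for each finite $\delta'\in(0,\delta]$, condition (1.3) holds with exponent $1$, radius $\delta'$ and modulus $\alpha\delta'^{\,r-1}$. Letting $\delta'\to0$ in (i) and using Lemma 3 proves (ii). Equality holds for $\varphi=|\cdot|$, $\delta<1$ and $x^k=c\eta^k$.

It remains to attain the bound in (i). By scaling, assume $\alpha=1$. Let $(t_*,z_*)$ attain (3.1); then $z_*>0$. We construct even convex functions $\psi_i$ and numbers $s_i>0$ such that

$$\psi_i(x)=\psi_i(0)+s_i^2B(x/s_i)\qquad\text{for } |x|\le s_it_* .$$

Start with $\psi_0=B$ and $s_0=1$.

Stage $i$ uses the function $\psi_i$. It begins with the admissible step from $s_it_*$ to $s_iz_*$ and continues with steps $x\mapsto\eta x+(1-\eta)p$. Since $0\le p\le(x-\gamma s_i)_+$, these iterates are positive and tend to $0$. Stop at an iterate, written as $s_{i+1}t_*$, for which

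$$s_{i+1}\max\{1,t_*\}\le s_i/(i+2).$$

Let $\psi_{i+1}$ equal $\psi_i$ for $|x|\ge s_{i+1}t_*$. On the remaining interval, let it equal $s_{i+1}^2B(x/s_{i+1})$ plus the constant that makes it continuous. This lowers the slopes on $(0,s_{i+1}t_*)$, so $\psi_{i+1}$ is convex and $\psi_{i+1}\ge\psi_i$.

The limit $\psi$ is finite, even and convex. Its subgradients at $x>0$ are at least $x$, so (1.3) holds. Moreover $\psi\ge\psi_i$, with equality at all iterates of stage $i$. Every step therefore remains admissible for $\psi$. Finally, $\varepsilon_i=(\psi(0)-\psi_i(0))/s_i^2$ lies in $[0,1/(i+2)]$. The first step of stage $i$ has ratio $(B(z_*)-\varepsilon_i)/(B(t_*)-\varepsilon_i)$, which tends to $\rho$. $\square$

The upper bound (ii) can also be deduced from the argument of [7, 11].

The algorithms PPA-1 and PPA-2 of [14] contain an extra bench mark step. The point accepted by PPA-1 is still admissible, so all our upper bounds apply to it. The point accepted by PPA-2 has an objective value no larger than that of an admissible point, which suffices for Proposition 2 and Corollary 5(i), (ii).

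## 4. Long-Run Rate for the Inexact PPA.

We now estimate the progress over many steps, by following the residue, the subproblem residue $G$ and the distance $d$ together.

The function $u^2(4-3u)/(2-u)$ has derivative $2u(1-u)(8-3u)/(2-u)^2$, so it increases strictly from $0$ to $1$ on $[0,1]$. Define $u\in(0,1]$ and $\lambda=\lambda(\eta)$ by

$$\frac{u^2(4-3u)}{2-u}=1-\eta,\qquad \lambda=u^2\sqrt{\frac2{2-u}} . \tag{4.1}$$

The first equation can also be written $\eta=(1-u)^2(2+3u)/(2-u)$. For $\eta=0$ we have $u=1$ and $\lambda=\sqrt2$.

**Theorem 6 (long-run rate of the inexact PPA).** *Suppose (1.3) holds with $r=1$. Let $\{x^k\}$ be generated by the inexact PPA, and let $j$ be any index with $x^j\in\mathcal L$. Then for all $k\ge0$,*

$$\varphi(x^{j+k})-\varphi^*\le4\Big(1-\frac{\lambda(\eta)\gamma}{1+4\gamma}\Big)^k\big(\varphi(x^j)-\varphi^*\big). \tag{4.2}$$

*Proof.* Put

$$\beta=\frac\lambda{2u},\qquad A=\alpha+2c,\qquad\tau=\frac cA .$$

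Then $4\beta^2=2u^2/(2-u)$ and $2\beta\le\sqrt2$. Let $x\in\mathcal L$, let $y$ be admissible at $x$, and set $\xi=(x-y)/c$. We abbreviate $G=G(x)$ and $d=d(x)$. By (2.1), the convexity of $\varphi_c$, and (2.2),

$$\begin{aligned}\varphi(x)-\varphi(y)&\ge(1-\eta)G+\tfrac c2|\xi|^2,\\ \varphi_c(y)-\varphi_c(x)&\ge-c\langle w,\xi\rangle,\\ 0&\ge\tfrac c2|\xi-w|^2-\eta G.\end{aligned}$$

First consider the function $H=(1+u)\varphi-u\varphi_c$. If $u<1$, add the three inequalities with weights $1+u$, $u$ and $u^2/(1-u)$. The coefficient of $G$ is $1+u-\eta/(1-u)=4\beta^2$, and the remaining terms form a square:

$$H(x)-H(y)\ge4\beta^2G+\frac{c\,|\xi-uw|^2}{2(1-u)}. \tag{4.3}$$

If $u=1$, then $\xi=w$. The first two inequalities then give (4.3) with its last term read as $0$.

Second, consider the function $K=d(\cdot)^2+2c\varphi$. Let $\bar x$ be the projection of $x$ onto $\bar X$. We have $d(y)\le|y-\bar x|$, $\ c^2|\xi|^2\le2c(\varphi(x)-\varphi(y))$ and $\langle w,x-\bar x\rangle\ge\varphi_c(x)$. Consequently

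$$K(x)-K(y)\ge2c\langle\xi,x-\bar x\rangle\ge2cu\,(\varphi(x)-G)-2c\,|\xi-uw|\,d. \tag{4.4}$$

Let $E=H+(\beta/A)K$. Combine (4.3) and (4.4), and minimize over $|\xi-uw|$ when $u<1$. In both cases,

$$E(x)-E(y)\ge4\beta^2G+\lambda\tau(\varphi(x)-G)-2(1-u)\beta^2\frac{cd^2}{A^2}.$$

With $R=\varphi(x)+uG+\beta d^2/A$, this reads

$$E(x)-E(y)\ge\lambda\tau R+\Big[\big(4\beta^2-\lambda\tau(1+u)\big)G-2\beta^2\frac{cd^2}{A^2}\Big]. \tag{4.5}$$

Third, we show that the bracket is nonnegative. If $|w|\le\delta$, then $d\le d(p)+c|w|\le(\alpha+c)|w|$. If $|w|>\delta$, the same bound follows from $d\le\alpha\delta$. Hence (2.2) gives $G\ge cd^2/(2(\alpha+c)^2)$. Also $\tau<1/2$ and

$$\frac{\lambda(1+u)}{4\beta^2}=(1+u)\sqrt{\frac{2-u}2}\le\sqrt2 .$$

The bracket is therefore at least

$$2\beta^2cd^2\Big(\frac{1-\sqrt2\,\tau}{(\alpha+c)^2}-\frac1{A^2}\Big).$$

This is nonnegative because $A^2(1-\sqrt2\,\tau)=(\alpha+2c)(\alpha+(2-\sqrt2)c)\ge(\alpha+c)^2$.

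Finally, $E(x)=R+2\beta\tau\varphi(x)\le(1+2\beta\tau)R$. So (4.5) yields

$$E(y)\le\Big(1-\frac{\lambda c}{\alpha+2c+2\beta c}\Big)E(x)\le\Big(1-\frac{\lambda\gamma}{1+4\gamma}\Big)E(x).$$

By (2.5) and $G\le\varphi(x)$, we have $\varphi(x)\le R\le(1+u+2\beta)\varphi(x)\le4\varphi(x)$. Thus $\varphi\le E/(1+2\beta\tau)\le4\varphi$ on $\mathcal L$, and (4.2) follows. $\square$

Since $|x^{k+1}-x^k|^2\le2c\varphi(x^k)$, the iterates also converge R-linearly to a point of $\bar X$.

We have $\lambda(\eta)>1-\sqrt\eta$ for every $\eta\in[0,1)$. To see this, put $b=\sqrt{2/(2-u)}\in(1,\sqrt2]$. Then

$$\eta-(1-\lambda)^2=u^2(b-1)\big(b+3-2u(b+1)\big),$$

which is positive for $u\le0.9$. For $u\ge0.9$ we have $\lambda>1$. Hence, for each $\eta$ and all sufficiently small $\gamma$, the factor in (4.2) is strictly smaller than the best possible one-step factor $\rho$.

## 5. Sharpness of the Long-Run Rate.

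In this section we show that the coefficient $\lambda(\eta)$ cannot be increased. We prescribe iterates, values and subgradients, and then pass a convex function through them, as in convex interpolation [13]. Here the growth condition must also be verified away from the prescribed points.

**Theorem 7 (a slowly converging sequence).** *Let $\eta\in[0,1)$, and let $\alpha,c>0$ satisfy $\gamma<1/\sqrt2$. There exist a dimension $n$ and a proper lower semicontinuous convex function $\varphi$ on $\mathbb R^n$ with the following properties. The solution set is $\{0\}$, condition (1.3) holds with $r=1$ and $\delta=\infty$, and some sequence generated by the inexact PPA satisfies*

$$\varphi(x^k)-\varphi^*=\big(1-\lambda(\eta)\gamma\big)^k\big(\varphi(x^0)-\varphi^*\big)>0\qquad\text{for all } k\ge0.$$

*Proof.* We begin with the parameters. Put $q=1-\lambda\gamma$ and $\zeta=\sqrt q$. Since $\lambda\gamma<u^2\le u(2-u)$, we have $1-u<\zeta<1$. Let

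$$\Delta(v)=\frac{v^3\big((1-\zeta)^2+2v\zeta\big)}{2-v}.$$

Then $\Delta(u)<\lambda^2$, because $(1-\zeta)^2<2u(1-\zeta)$. If $\eta=0$, take $v=1$. Otherwise take $v\in(u,1)$ so close to $u$ that $\Delta(v)<\lambda^2$. Define

$$P=1-(1-v)\zeta,\qquad\theta=\frac{\zeta-1+v}{\zeta P}\in(0,1],\qquad h=\frac{v^2}P .$$

Direct substitution gives

$$\frac{1-q}{1-\theta q}=P,\qquad\frac{1-q}{1-\theta^2q}=\frac{P^2}{v(2-v)},\qquad1+\theta q=\frac{(1-\zeta)^2+2v\zeta}P. \tag{5.1}$$

Let $S$ be the cyclic shift of coordinates in $\mathbb R^n$, and let $e$ be the unit vector in the direction $(1,\zeta,\dots,\zeta^{n-1})$. Set

$$w^k=\zeta^kS^ke,\qquad x^k=ch\sum_{i\ge0}\theta^iw^{k+i}.$$

Then

$$x^k=\zeta^kS^kx^0,\qquad x^k-\theta x^{k+1}=ch\,w^k. \tag{5.2}$$

First, we construct $\varphi$. For $j\in\mathbb Z$ put $\omega_j=\zeta^j\langle e,S^je\rangle$, so that $\langle w^k,w^l\rangle=q^k\omega_{l-k}$. Summing geometric series gives

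$$\omega_j=\frac{q^j+\zeta^n}{1+\zeta^n}\qquad\text{for } 0\le j\le n.$$

Since $\omega_{j+n}=\zeta^n\omega_j$, it follows that

$$\omega_j-\omega_{j+1}=\frac{1-q}{1+\zeta^n}\,q^j\zeta^{-n\lfloor j/n\rfloor}\qquad\text{for all } j\in\mathbb Z.$$

Therefore

$$\langle w^k,x^j-x^{j+1}\rangle=q^jm_{j-k},\qquad m_l=\frac{ch(1-q)}{1+\zeta^n}\sum_{i\ge0}(\theta q)^i\zeta^{-n\lfloor(l+i)/n\rfloor}. \tag{5.3}$$

The numbers $m_l$ are finite, positive and nondecreasing in $l$.

Put $V_k=m_0q^k/(1-q)$ and $(x^\infty,V_\infty)=(0,0)$. For fixed $k$, the quantity $V_j-\langle w^k,x^j\rangle$ changes by $q^j(m_{j-k}-m_0)$ when $j$ increases by one. It is therefore smallest at $j=k$, that is,

$$V_j\ge V_k+\langle w^k,x^j-x^k\rangle\qquad\text{for } 0\le j\le\infty. \tag{5.4}$$

Let $C$ be the convex hull of the compact set $\{(x^j,V_j)\mid0\le j\le\infty\}$. Define

$$\varphi(x)=\min\{t\mid(x,t)\in C\},$$

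with $\min\emptyset=\infty$. Since $C$ is compact and convex, $\varphi$ is proper, lower semicontinuous and convex. Its minimum is $0$, attained only at the origin. By (5.4), $\varphi(x^k)=V_k$ and $w^k\in\partial\varphi(x^k)$.

Second, we compute three limits as $n\to\infty$. The products $\langle w^i,w^j\rangle$ are bounded by $\zeta^{i+j}$ and tend to $q^{\max\{i,j\}}$. In particular, the differences $w^i-w^{i+1}$ become orthogonal in the limit, with squared norms $q^i(1-q)$. Dominated convergence and (5.1) give

$$\begin{aligned} m_0&\to\frac{ch(1-q)}{1-\theta q}=cv^2,\\ |x^0-x^1|^2&\to\frac{c^2h^2(1-q)}{1-\theta^2q}=\frac{c^2v^3}{2-v},\\ |x^0|^2&\to\frac{c^2h^2(1+\theta q)}{(1-\theta q)(1-\theta^2q)}=\frac{c^2\Delta(v)}{(1-q)^2}<\alpha^2.\end{aligned} \tag{5.5}$$

Third, we verify admissibility. Since $w^k\in\partial\varphi(x^k)$, we have $G(x^k)\le c|w^k|^2/2=cq^k/2$. By (2.1) and (5.2), all steps are admissible provided that

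$$\frac{2m_0}c-\frac{|x^0-x^1|^2}{c^2}\ge1-\eta. \tag{5.6}$$

If $\eta=0$, then $\theta=h=1$ and $x^0-x^1=cw^0$, so equality holds in (5.6) for every $n$. If $\eta>0$, the left-hand side tends to $v^2(4-3v)/(2-v)$. This exceeds $1-\eta$ because $v>u$. Thus (5.6) holds for large $n$.

It remains to verify (1.3). Let $g\in\partial\varphi(x^k)$ with $k<\infty$. Since $\varphi(\theta x^{k+1})\le\theta V_{k+1}$, relation (5.2) gives

$$ch\,\zeta^k|g|\ge\langle g,x^k-\theta x^{k+1}\rangle\ge(1-\theta q)V_k=\frac{m_0q^k}P .$$

Hence $|x^k|\le\alpha_n|g|$, where $\alpha_n=cv^2|x^0|/m_0$. By (5.5), $\alpha_n<\alpha$ for large $n$.

Now let $g\in\partial\varphi(x)$ at an arbitrary point $x$. Write $(x,\varphi(x))$ as a finite convex combination of points $(x^j,V_j)$ with positive weights. The inequalities $V_j\ge\varphi(x)+\langle g,x^j-x\rangle$ hold with equality on average, so each is an equality. Thus $g\in\partial\varphi(x^j)$ for every index $j$ in the combination. It follows that $|x|\le\max_j|x^j|\le\alpha|g|$. $\square$

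Let $\bar\rho(\gamma,\eta)$ be the supremum of $\limsup_k(\varphi(x^k)-\varphi^*)^{1/k}$ over all dimensions, all problems satisfying (1.3) with $r=1$, and all sequences generated by the inexact PPA. Proposition 2 and Theorems 6 and 7 give

$$\frac{\lambda(\eta)\gamma}{1+4\gamma}\le1-\bar\rho(\gamma,\eta)\le\lambda(\eta)\gamma\qquad\text{for } 0<\gamma<1/\sqrt2 .$$

Hence $(1-\bar\rho)/(\lambda\gamma)\to1$ as $\gamma\to0$, uniformly in $\eta$. We do not determine $\bar\rho$ exactly for fixed $\gamma$, nor the optimal coefficient in a fixed dimension.

## 6. Application to Correa–Lemaréchal's Implementable PPA.

For parameters $\kappa>1$ and $\mu\in(0,1)$, the method of [4, Algorithm 3.3] with constant $c$ accepts a step from $x\in\operatorname{dom}\varphi$ to $y$ when

$$\xi=\frac{x-y}c\in\partial_\varepsilon\varphi(x),\qquad\varepsilon=\kappa\Big[\varphi(x)-\varphi(y)-\frac\mu c|x-y|^2\Big], \tag{6.1}$$

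where $\partial_\varepsilon$ is the $\varepsilon$-subdifferential. For $\mu>1/2$, the proof of [14, Proposition 6] derives (1.2) from (6.1) with $1-\eta=(\kappa+1/(2\mu-1))^{-1}$. The following version has a smaller $\eta$.

**Proposition 8 (rates for Correa–Lemaréchal's PPA).** *Let $\kappa>1$ and $\mu\in(1/2,1)$. Then (6.1) implies (1.2) with $\eta=1-\min\{1/\kappa,\,2\mu-1\}$. Consequently, if (1.3) holds with $r=1$, every infinite sequence of accepted steps enters $\mathcal L$ and from then on satisfies (3.5) and (4.2) with this $\eta$.*

*Proof.* By (6.1), $\varphi(z)\ge\varphi(x)+\langle\xi,z-x\rangle-\varepsilon$ for all $z$. Taking $z=x$ shows that $\varepsilon\ge0$. Adding $|z-x|^2/(2c)$ and minimizing over $z$ shows that $G(x)\le\varepsilon+c|\xi|^2/2$. Therefore

$$\varphi(x)-\varphi(y)-\frac c2|\xi|^2=\frac\varepsilon\kappa+(2\mu-1)\frac c2|\xi|^2\ge(1-\eta)G(x),$$

which is (2.1). Now apply Proposition 2 and Theorems 4 and 6. $\square$
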